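# Structuring Causal Trees from a Linear Number of Pooled Covariances

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pearl showed that a tree of binary hidden causes with nonsingular links can be recovered from the correlations among its n leaves. If the maximal degree is Δ, this takes Θ(Δn log_Δ n) leaf-to-leaf observations in the worst case, a number between n log n and n². We show that a linear number suffices, for every degree, if covariances involving *weighted sums* of leaves may be observed.

The first part of the paper treats nonsingular links. With exact observations, unit-cost arithmetic and known leaf marginals, a deterministic procedure finds the topology from 3n − 5 covariances in O(n log n) time. It keeps only two running sums, and it extends to networks in which every variable has k values. A quadratic-time procedure finds the topology and the magnitudes of all link correlations from 2n − 3 covariances, and no deterministic procedure can guarantee this with fewer.

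The second part relaxes the assumptions. For binary networks whose correlations satisfy explicit bounds, fewer than 4n inexact observations determine the topology. If the hidden variables have at most k values and the links are arbitrary, the exact covariances of the leaves with 4(k − 1) random sums, fixed in advance, almost surely yield the whole covariance matrix, in polynomial time for fixed k.

## 1. Introduction

A tree of hidden causes is an economical description of its leaves: a few numbers per link account for all their dependencies. One would like the tree to be equally economical to discover. This paper asks how many statistics must be collected before it can be written down.

Pearl [14], in work developed with Tarsi [15], showed that pairwise correlations determine the topology. His procedure inserts the leaves one at a time and locates each by a sequence of tests. Its n log n bound presumes bounded degree; for maximal degree Δ it is O(Δn log n). Later work sharpened the count to O(Δn log_Δ n). See Hein [9], Brodal et al. [2] and, for general latent tree models, Devroye, Lugosi and Zwiernik [6]. King, Zhang and Zhou [11] proved a matching lower bound.

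The quadratic extreme is easy to understand. In a network that looks like a star, any two leaves whose correlation has not been examined might have a parent of their own.

### 1.1. Pooled observations

These lower bounds apply when each observation involves just two leaves. Yet an investigator who has a column of data for each variable can also keep a column for a weighted sum of variables. Updating that column, or correlating it with a leaf, costs no more than one ordinary correlation. We call a covariance between weighted sums of leaves a *pooled observation*. It is a linear combination of pairwise covariances, so it uses only second-order information. Allowing it is the one respect in which our means exceed those of [14].

Such observations are known as vector-matrix-vector queries [16], and sums are known to save logarithmic factors in finding sparse graphs [5]. Here, however, the matrix is dense and the internal nodes are never seen. The idea that overcomes this is geometric. Two suitably weighted sums define a drawing of the known tree in the plane, without crossings. The covariances of a new leaf with these sums are the coordinates of the point where it must be attached.

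### 1.2. Plan and summary of results

Section 2 develops this idea for nonsingular links and exact observations. It reduces the number of observations from Θ(Δn log_Δ n) to O(n), with running time O(n log n) for every Δ (Theorem 2.5). Section 3 shows that, for binary variables with known marginals, the deterministic worst-case cost of finding the tree and its correlations is exactly 2n − 3 pooled observations (Theorem 3.1). Section 4 bounds the precision needed in the binary case (Theorem 4.1). Section 5 recovers all pairwise covariances from observations fixed in advance, allowing multivalued hidden variables and singular links (Theorem 5.1).

## 2. Structuring by Running Sums

### 2.1. The problem and its notation

Let T be a tree-structured belief network with visible leaves x₁, …, xₙ, n ≥ 3, and hidden internal nodes.

**Definition 2.1.** The network is *regular* if

(a) every variable takes k ≥ 2 values, each with positive probability;

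(b) every link matrix is nonsingular;

(c) every hidden node has at least three neighbors, and no link between hidden nodes carries a permutation matrix.

For k = 2 this is the setting of [14]. The last clause only says that two adjacent copies of one hidden variable count as one node. We treat k as a constant and charge one unit for an arithmetic operation or comparison.

Root T at x₁, with the root drawn at the top. Write i ∧ j for the lowest common ancestor of xᵢ and xⱼ.

### 2.2. Heights

We first rescale the leaves so that the dependency between two of them depends only on their common ancestor. This is a multiplicative form of the Farris transform [17].

For each node u, let M_u be the matrix with entries P(u = b | x₁ = a). It is a product of link matrices, hence nonsingular. Let f_u be the random vector that equals row b of M_u⁻¹ when u = b. If u′ is a child of u, the link matrix is M_u⁻¹M_{u′}, so

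$$E[f_{u'}\mid u]=f_u. \tag{1}$$

For k = 2 we use instead the scalar

$$f_u=(u-Eu)/\mathrm{Cov}(u,x_1).$$

It also satisfies (1). Indeed, E[u′ − Eu′ | u] = β(u − Eu) for some β ≠ 0, and then Cov(u′, x₁) = β Cov(u, x₁). In either case the function fᵢ belonging to a leaf is known once the table P(x₁, xᵢ) is known.

Define the *height* of u as h(u) = E‖f_u‖² > 0. Distinct leaves i, j ≥ 2 are independent given i ∧ j, so (1) yields

$$K_{ij}:=E\langle f_i,f_j\rangle=h(i\wedge j). \tag{2}$$

Also by (1), h(u′) − h(u) = E‖f_{u′} − f_u‖². Each f_u is a one-to-one function of u, so this difference vanishes only for a permutation link. Heights therefore increase strictly from a hidden node to a hidden child.

Consequently K determines the topology. The leaf sets of the hidden nodes are exactly the sets {j} ∪ {l ≠ j : K_{jl} ≥ τ} that have at least two elements.

Our procedures maintain a *working tree* on the leaves 2, …, i − 1 inserted so far. It is a rooted tree, ordered from left to right, whose root has height 0 and one child. Heights are nondecreasing downward, and the common ancestor of leaves j and l has height K_{jl}. We regard links as segments along which height varies linearly, and links ending in leaves as half-lines of unbounded height. Once all leaves are present, contracting the links of constant height gives the topology of T.

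**Lemma 2.2.** *There is a point q of the working tree such that K_{il} = h(q ∧ l) for every inserted leaf l. Attaching leaf i at any such point produces a working tree.*

**Proof.** Choose an inserted leaf j maximizing K_{ij}, and let q have height K_{ij} on the path to j. For l ≠ j, equation (2) shows that the two smallest of K_{ij}, K_{il}, K_{jl} are equal. Hence K_{il} = min(K_{ij}, K_{jl}) = h(q ∧ l). The second assertion follows from the definition. □

### 2.3. Drawing the tree in the plane

Give each inserted leaf a vector vⱼ = ωⱼ(1, sⱼ), where ωⱼ > 0 and the *slopes* sⱼ increase strictly from left to right. Draw each point q of the working tree at

$$y(q)=(y_0(q),y_1(q))=\sum_j h(q\wedge j)\,v_j. \tag{3}$$

For a link e, let C(e) be the convex cone of vectors t(1, s), where t > 0 and s lies between the least and greatest slopes of the leaves below e, inclusive. Cones shrink as we descend, and different links leaving the same node downward have disjoint cones.

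Moving down e through a height t adds to y the sum of the vectors below e, multiplied by t. Thus, if e leaves u downward and q lies on or below e,

$$y(q)-y(u)\in C(e)\ \text{ if } h(q)>h(u),\qquad y(q)=y(u)\ \text{ otherwise.} \tag{4}$$

Confining subtrees to disjoint wedges is a familiar way of drawing trees without crossings [3, 7]. What matters here is that the coordinates in this particular drawing can be observed.

**Lemma 2.3.** *Let B consist of one link leaving u downward, or of all such links. Let C(B) be the cone given by the range of slopes below B. Then y(q) − y(u) ∈ C(B) if and only if q lies on or below a link of B and h(q) > h(u).*

**Proof.** If q lies on or below a link of B, apply (4). Otherwise let w = q ∧ u.

If h(q) = h(w), then y₀(q) = y₀(w) ≤ y₀(u), so the difference is not in the cone.

If h(q) > h(w), let e₁ lead from w toward q and e₂ from w toward B. These links are different. By (4), y(q) ∈ y(w) + C(e₁), whereas y(u) + C(B) ⊆ y(w) + C(e₂). The two sets are disjoint. □

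The lemma lets us find an attachment point from y(q) alone. Suppose that q is known to be at or below u, and test the links leaving u. If none passes, then h(q) = h(u), and u serves as well as q in Lemma 2.2. If a link passes, the coordinate y₀(q) either locates q on that link or tells us to continue from its lower end. Appendix A carries out the search in O(log n) operations.

### 2.4. The reconstruction procedure

Take all ωⱼ = 1 and keep two sums over the inserted leaves:

$$Z_0=\sum_j f_j,\qquad Z_1=\sum_j s_jf_j.$$

Observe P(x₁, x₂), and begin with leaf 2 alone and s₂ = 1. For i = 3, …, n, proceed as follows.

*Step 1.* Observe P(x₁, xᵢ) and form fᵢ.

*Step 2.* Observe E⟨fᵢ, Z₀⟩ and E⟨fᵢ, Z₁⟩. By (2), (3) and Lemma 2.2, these are the two coordinates of y(q).

*Step 3.* Locate q. Subdivide a link there, and attach leaf i as the right child of the new node. If q was already a node, this creates a link of constant height. Thus no node acquires more than two children.

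*Step 4.* Choose sᵢ strictly between the slopes of its neighbors in the leaf order, or above all slopes if it is rightmost. Add fᵢ to Z₀ and sᵢfᵢ to Z₁.

**Example 2.4.** Let leaves 2, 3, 4 have slopes 1, 2, 3. Let u = 2 ∧ 4 have height 2 and w = 2 ∧ 3 have height 5. Then y(u) = (6, 12) and y(w) = (12, 21).

Suppose that Step 2 returns (14, 25) for leaf 5. Its displacement from y(u) is (8, 13), whose slope lies in [1, 2], so we move toward w. Its displacement from y(w) is (2, 4), of slope 2. Leaf 5 therefore joins the link of leaf 3, at height 7. Two observations have revealed K₅₂ = 5, K₅₃ = 7 and K₅₄ = 2.

It remains to find the link matrices. We use the following known fact. If three k-valued variables are independent given a k-valued variable w of full support, and the three link matrices are nonsingular, then their joint table determines the distribution of w and those matrices, up to renaming the values of w. This *star decomposition* is given in closed form for k = 2 in [14, Section 3.3], and by an eigenvector computation of order k in [4].

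For each hidden node w, decompose a triplet x₁, xᵢ, xⱼ with i ∧ j = w. This yields M_w, and every link matrix is then M_u⁻¹M_{u′}. Together with Appendix A, we have proved:

**Theorem 2.5.** *Given exact observations and unit-cost arithmetic, the topology of a regular network of any degree can be found deterministically in O(n log n) time from the n − 1 tables P(x₁, xᵢ) and 2(n − 2) averages of the form E⟨fᵢ, Z⟩. For k = 2, these amount to the n leaf marginals and 3n − 5 covariances. One three-leaf table and one star decomposition per hidden node then give all link matrices, up to renaming hidden values.*

There are (2n − 5)!! trivalent topologies. Any procedure that selects among them by comparisons needs Ω(n log n) steps, so the running time is optimal among such procedures.

The saving persists when we pay for forming the sums. Suppose that the observations are computed from N weighted cases whose pairwise distributions are those of the network. Storing Z₀ and Z₁ for each case, we spend O(N) operations per leaf on the data. The topology then costs O(Nn + n log n) in all. Computing the correlations requested by the leaf-to-leaf procedures, one at a time, costs Θ(NΔn log_Δ n) in the worst case.

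## 3. The Least Number of Observations

Let k = 2, and suppose that the leaf marginals are given. A trivalent tree has 2n − 3 links, each with its own correlation. We now show that one observation per link suffices even when the topology is unknown.

Once one coordinate of y(q) is known, only finitely many possibilities remain for the other. The choice among them can share an observation with the first coordinate of the next leaf. To give the last leaf something to share with, we postpone measuring τ = K₂₃.

### 3.1. Sharing observations between leaves

First observe Cov(xᵢ, x₁) for i ≥ 2. This determines every fᵢ and the number H = maxᵢ Efᵢ². By (2) and the Cauchy–Schwarz inequality, 0 < K_{jl} ≤ H.

Measure heights relative to τ, and extend the top link indefinitely upward. This merely translates and extends the drawing. Keep no links of constant height, and attach each new leaf to the right of its siblings. Leaf 2 then remains leftmost.

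At the start of stage i, for i = 3, …, n, we know the working tree on 2, …, i − 1 with its relative heights. We also know

$$\sum_{j=2}^{i-1}\omega_j(K_{ij}-\tau) \tag{5}$$

for certain positive weights ωⱼ. At stage 3 this is free: take ω₂ = 1, and the sum is zero.

Let sⱼ be the position of leaf j in the left-to-right order, and draw the tree with vⱼ = ωⱼ(1, sⱼ). Then (5) is y₀(q). Since y₀ increases strictly down every path, at most i − 2 points have this coordinate. Call them *candidates*.

Put ω′ⱼ = ωⱼsⱼ for j < i, and ω′ᵢ = 1. Define the weighted averages

$$A_j=\frac{\sum_{l\ne j}\omega'_lK_{jl}}{\sum_{l\ne j}\omega'_l},$$

where l ranges over 2, …, i. The values Efⱼ² are known. Hence any linear combination of the Aⱼ can be obtained from one covariance, between a weighted sum of the fⱼ and Σ ω′ₗfₗ.

Each candidate predicts Aᵢ − τ and A₂ − τ, and therefore Aᵢ − A₂. We claim that these last predictions are distinct. Let candidate q be to the left of candidate q′, and put w = q ∧ q′. Their displacements from y(w) have the same positive first coordinate. By (4), y₁(q) < y₁(q′), so q predicts the smaller Aᵢ − τ. Because leaf 2 is leftmost, h(q ∧ 2) ≥ h(q′ ∧ 2), so q predicts an A₂ − τ that is at least as large. This proves the claim.

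Let γ be the least gap between the predictions of Aᵢ − A₂, with γ = 1 if there is only one candidate. For i < n, observe

$$\frac{3H}{\gamma}(A_i-A_2)+(A_{i+1}-A_2). \tag{6}$$

The possible values of the first term are at least 3H apart, and the second term has magnitude at most H. The answer therefore identifies the true candidate, and with it both terms. We insert leaf i. We now know A₂ − τ, hence Aᵢ₊₁ − τ, which supplies (5) for the next stage with weights ω′.

At stage n, replace the second term of (6) by A₂. The same decoding places the last leaf and yields both A₂ and A₂ − τ. Thus τ is found as well.

We have used (n − 1) + (n − 2) observations. Each stage takes O(n) operations, by traversals of the tree. All heights are now known, including h(xᵢ) = Efᵢ² for the leaves of T. By (1), the squared correlation across a link from u to its child u′ is h(u)/h(u′).

### 3.2. A matching lower bound

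Fix a trivalent tree with unbiased variables, and let its link correlations range over (0, 1)^{2n−3}. Every pooled observation is a polynomial in these parameters.

An adversary maintains a nonempty connected smooth manifold of parameters consistent with its answers. If the next requested polynomial is constant on this manifold, it returns that constant. Otherwise it chooses a point where the restricted polynomial has nonzero differential, returns the value there, and keeps a small connected piece of the level set. The dimension falls by at most one.

After fewer than 2n − 3 observations, networks with different positive link correlations remain consistent with all the answers. Hence:

**Theorem 3.1.** *For regular binary networks with n ≥ 3 leaves and given leaf marginals, 2n − 3 exact pooled observations and O(n²) arithmetic operations suffice to determine the topology and the magnitudes of all link correlations. Every deterministic procedure for this task needs 2n − 3 pooled observations in the worst case, even if it is told the topology.*

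## 4. Inexact Observations

Section 3 deliberately packs two quantities into one real number, and the slopes in Section 2.4 may come very close together. The linear count depends on neither feature.

Let ρᵢⱼ be the leaf correlations of a regular binary network. Say that observations have *tolerance* ε if a request for Σⱼ cⱼρᵢⱼ is answered with error at most εΣⱼ|cⱼ|. This holds, for example, when answers are computed from sample correlations that are all within ε of the true ones.

We make two changes. The slopes are reset to 1, 2, 3, … before each insertion, which keeps the branches apart in the drawing. Each new height is also measured by a separate correlation, which prevents errors from accumulating. Appendix B shows the following.

**Theorem 4.1.** *Let a, g ∈ (0, 1) be given. Suppose that a regular binary network has |ρ₁ⱼ| ≥ a for every leaf j, and squared correlation at most 1 − g on every link between hidden nodes. Its topology can be found deterministically, in polynomial time, from fewer than 4n observations of tolerance a³g/(50n²).*

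Each answer is thus needed to O(log(n/(ag))) bits. When 1/a and 1/g are polynomial in n, the total is O(n log n) bits, the order needed just to name a topology.

## 5. Observations Fixed in Advance

So far the weights have depended on earlier answers. We now fix them beforehand and drop regularity. The leaves may be any real variables of finite variance, the hidden variables take at most k ≥ 2 values, and the links are arbitrary.

Let Σ be the covariance matrix of the leaves. Put m = 4(k − 1), and let V be an n × m matrix of independent standard normal entries. We observe ΣV, the covariances of the leaves with m random sums.

When the tree is *known*, matrices of this kind can be recovered from O(k) products [8, 12]. For unknown structure, Kari et al. [10] reconstruct cographs from random linear fingerprints by repeatedly removing twin vertices. We follow a similar plan, removing short linear dependencies instead.

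### 5.1. Short dependencies

Let L be a subspace of ℝ^J, and let L|S denote its projection on the coordinates in S ⊆ J. We use the connectivity function of matroid theory [13]:

$$\begin{aligned}\lambda(S)&=\dim L|S+\dim L|(J\setminus S)-\dim L\\&=\dim L|S+\dim L^\perp|S-|S|.\end{aligned} \tag{7}$$

The expressions agree because each equals dim L|S minus the dimension of the subspace of L supported in S.

Call L *narrow* if there is a rooted binary tree with leaf set J such that λ(S) ≤ m/2 for every *cluster* S, that is, for the set of leaves below any node. By (7), L is narrow exactly when L^⊥ is.

We start with

$$L=\{(z,\Sigma z):z\in\mathbb R^n\},\qquad L^\perp=\{(\Sigma z,-z):z\in\mathbb R^n\}.$$

This L is narrow. Root the network at a hidden node and refine its branchings into binary ones. Each cluster A of leaves is independent of its complement Ā given one hidden variable. The centered functions of that variable form a space of dimension at most k − 1, so the block Σ[A, Ā] has rank at most k − 1.

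If S contains both coordinates of each leaf in A, then dim L|S = |A| + rank Σ[A, Ā], and similarly for the complement. Hence λ(S) ≤ 2(k − 1) = m/2. Finally, split each leaf into its two coordinates, each of which has λ ≤ 1.

For any narrow L with J nonempty, there is a set S with λ(S) < |S| ≤ m. If |J| ≤ m/2, take S = J. Otherwise take a lowest cluster with more than m/2 elements. By (7), one of L|S and L^⊥|S is a proper subspace of ℝ^S. Thus L or L^⊥ satisfies a nontrivial linear relation on at most m coordinates.

### 5.2. Eliminating coordinates

Call a list of m vectors in L *faithful* if its projections span L|S whenever |S| ≤ m. The columns of V and ΣV supply initial lists for both L and L^⊥.

Given faithful lists, examine the sets of at most m coordinates in a fixed order of increasing size, and take the first relation found. It is unique up to scale. Exchanging the two spaces if necessary, it is a vector c ∈ L^⊥. Let e be its first nonzero coordinate, and normalize c_e = 1.

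Delete coordinate e from L, obtaining L′. The relation recovers that coordinate, so dim L′ = dim L. The first line of (7) then shows that L′ is narrow. Moreover, the map

$$z\longmapsto(z-z_ec)|(J\setminus\{e\})$$

sends L^⊥ onto L′^⊥. Apply the deletion to one list and this map to the other, and repeat.

To verify faithfulness, consider the ideal run in which all relations are read from the true subspaces. It depends only on Σ. At each of its stages, each list is the image of the columns of V under a fixed linear map onto the corresponding subspace. For |S| ≤ m, some choice of V makes the projected list span the projection on S. Failure therefore requires a nonzero polynomial in V to vanish, which has probability zero. There are finitely many such conditions, so the actual run almost surely coincides with the ideal one.

After 2n eliminations no coordinates remain. We restore them in reverse order from the recorded relations, taking orthogonal complements where the spaces were exchanged. This recovers the original L, and hence Σ. Each stage costs O(n^m) operations.

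**Theorem 5.1.** *Consider a tree-structured network of any degree with n ≥ 3 real-valued leaves of finite variance, hidden variables of at most k ≥ 2 values, and arbitrary links. With probability one, its leaf covariance matrix can be computed from the exact covariances of the leaves with 4(k − 1) random sums chosen in advance. For fixed k, this takes O(n^{4k−3}) arithmetic operations.*

For a regular binary network, Σ determines K by (2). Thus 4n covariances, all collected at once, determine its topology.

## 6. Conclusions and Open Questions

Both the logarithmic factor and the dependence on degree in the number of observations come from examining two leaves at a time. Two running sums remove them. For binary networks with exact data, an unknown topology costs no more pooled observations, in the worst case, than a known one.

Several limitations remain. We assume that a tree exists. We reduce the number of statistics and not the number of samples, and Theorem 4.1 asks more precision of each statistic than leaf-to-leaf methods do. With singular links, Theorem 5.1 recovers the covariances, but these need not determine the network.

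We do not know whether 2n − 3 observations and O(n log n) time can be attained together, or whether the exponent in Theorem 5.1 can be made independent of k.

## Appendix A. Locating a Leaf in Logarithmic Time

As in [2, 15], the search follows a balanced decomposition of the tree. We must also supply the coordinates of the drawing, which change with every insertion.

A *boundary node* of a connected set of links is one of its nodes that is the root or meets a link outside the set. A *fragment* is such a set with at most two boundary nodes. A *top tree* is a binary hierarchy of fragments, from the whole tree down to single links, in which each fragment is the union of two children sharing exactly one node.

Alstrup et al. [1] show that top trees of depth O(log n) can be maintained while links are added or deleted and a root is designated. Each operation takes O(log n) time and replaces O(log n) fragments.

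**Stored data.** The highest node t of a fragment F is a boundary node, its *top*. The other boundary node b, if any, is its *bottom*. The leaves *beyond* F are those outside F that are reached through b. There are none if F has no bottom.

The *summary* of a set of leaves consists of Σvⱼ and the least and greatest slopes. With F we store the summary of its leaves and, if it has a bottom, the vector

$$D(F)=\sum_{j\in F}h(j\wedge b)\,v_j.$$

These data are computed from the children in constant time. Summaries combine directly. If the children share u, a child containing a link of the path from t to b contributes its own D, and any other child contributes h(u) times its sum of vectors. From (3),

$$y(b)=y(t)+D(F)-h(t)\sum_{j\in F}v_j+\bigl(h(b)-h(t)\bigr)\sum_{j\text{ beyond }F}v_j. \tag{A.1}$$

**Search.** We descend the hierarchy, maintaining a fragment F that contains q, the position y(t) of its top, and the summary of the leaves beyond it. Initially F is the whole tree and y(t) = 0. Let the children F₁ and F₂ share u.

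If u = t, both children have top u, and y(u) is known. The child containing the bottom of F, if there is one, inherits the leaves beyond F.

If u ≠ t, name the children so that F₁ has top t and bottom u, and F₂ has top u. The leaves beyond F₁ are those in F₂ together with those beyond F. So (A.1), applied to F₁, gives y(u). If F₂ has a bottom, it is that of F, and the leaves beyond the two are the same.

In either case, let B be the links of F₂ leaving u. The leaves below B are those in or beyond F₂, so C(B) is known. Apply Lemma 2.3. If the test passes, q lies in F₂. If it fails, either q lies in F₁, or it lies in F₂ at height h(u) and may be replaced by u, which lies in F₁.

Each level takes constant time. We end at a single link with top t, knowing the summary of the leaves below it. If there are r such leaves, then h(q) = h(t) + (y₀(q) − y₀(t))/r.

**Update.** The left neighbor of the new leaf has the greatest slope below that link. A balanced search tree of slopes gives the next slope in O(log n) time.

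The insertion deletes one link and adds three. Every surviving fragment keeps its leaves, slopes, heights and boundary nodes, so its data remain valid. We compute the data of the O(log n) new fragments from the bottom up. The whole insertion takes O(log n) operations in the worst case.

## Appendix B. Proof of Theorem 4.1

Put ε = a³g/(50n²). Multiplying all heights by a common constant, we may take

$$K_{ij}=\frac{\rho_{ij}}{\rho_{1i}\rho_{1j}},\qquad h(w)=\frac1{\rho_{1w}^2}.$$

Hidden heights then lie in [1, a⁻²]. A hidden child of w has height at least h(w)/(1 − g) ≥ h(w) + g.

First obtain estimates rⱼ of all ρ₁ⱼ. To estimate ΣⱼωⱼKᵢⱼ, with ωⱼ ≥ 0, request the coefficients cⱼ = ωⱼ/(rᵢrⱼ). Using rᵢrⱼ in place of ρ₁ᵢρ₁ⱼ changes each Kᵢⱼ by at most 3ε/a³. The observation error is at most (2ε/a²)Σωⱼ. The total error is therefore at most δΣωⱼ, where

$$\delta=5\varepsilon/a^3=g/(10n^2).$$

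Inductively, we hold the correct topology on the inserted leaves, with every branching height known to within δ. Give these leaves slopes 1, 2, … from left to right, and take vₗ = (1, sₗ). Two observations give y₀(q) to within nδ and y₁(q) to within n²δ.

With the top link extended upward, the path to leaf j is drawn as the curve

$$\tau\longmapsto\sum_l\min(\tau,K_{jl})\,v_l,\qquad \tau\in\mathbb R,$$

where Kⱼⱼ is read as infinity. This curve is the graph of an n-Lipschitz function φⱼ on ℝ. The estimated heights define another such function. At each τ the two curves differ by at most nδ horizontally and n²δ vertically, so the functions differ by at most 2n²δ. We can therefore estimate

$$d_j=|y_1(q)-\varphi_j(y_0(q))|$$

to within 4n²δ < g/2.

If q lies on the path to j, then dⱼ = 0. Otherwise w = q ∧ j is a proper ancestor of q. Both are hidden nodes of T, so y₀(q) − y₀(w) ≥ g. The slope ranges of the branches at w containing q and j are at least 1 apart, and (4) gives dⱼ ≥ g.

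Thus q lies on the path to the leaf j with the least estimated dⱼ. One more observation gives Kᵢⱼ = h(q) to within δ. If this is within 2δ of the estimated height of a branching node on that path, attach leaf i there. Otherwise subdivide the link whose estimated heights enclose it, and record the observed height. Distinct hidden heights on a path differ by at least g > 4δ, so the decision is correct and the induction continues.

The number of observations is (n − 1) + 3(n − 2) < 4n. □
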